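# Peeling off constraints does not always leave a small core in stochastic OT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magri and Storme (2020) analyze learners for stochastic OT by shrinking a test case to a small core. We ask how far the constraint set can be shrunk in the worst case. In deterministic OT, $m$ underlying forms with two candidates each never need more than $m$ constraints. In stochastic OT with gaussian noise, they can need $2^{2^{\Omega(m)}}$ of the given constraints, even if the ranking values are refitted and every frequency may be off by 1%. This happens on an artificial test case which the GLA provably learns from random data with suitably decreasing plasticity. The bound is nearly optimal: for a fixed tolerance and boundedly many candidates per form, every gaussian grammar can be cut down to $2^{2^{O(m\log\log m)}}$ constraints. With clipped gaussian noise, the worst case lies between $2^{\Omega(m)}$ and $2^{O(m^2)}$.

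Keywords: phonological variation; stochastic Optimality Theory; Gradual Learning Algorithm; floating constraints; sparsification.

## 1 Introduction

This article establishes a limit on the method of diagnosis of Magri and Storme (2020; henceforth MS). Their guiding intuition is that Optimality Theory (OT), whether deterministic or stochastic, lets the analyst discard most of a test case and study the learner on what remains. They illustrate it on two test cases from Boersma and Hayes (2001; henceforth BH). For Ilokano, they repeatedly set aside the constraints which prefer no loser, and go from eleven constraints to three. For Finnish, they merge underlying forms and delete the constraints which are not needed to match the frequencies. Six forms and six constraints remain.

It is natural to hope for a general theorem that a test case with few forms needs only a few of its constraints. That theorem holds in deterministic OT. We show that it fails in stochastic OT and determine roughly by how much. Table (1) gives the worst case for $m$ forms with two candidates each and a fixed tolerance of at most 1%. The first two rows are easy baselines. The last two are the results of this paper.

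(1)

| framework | constraints sometimes needed | constraints always enough |
|---|---|---|
| deterministic OT | $m$ | $m$ |
| stochastic OT, Gumbel noise | $2m$ | $2m$ |
| stochastic OT, clipped gaussian noise (MS's proofs) | $2^{\Omega(m)}$ | $2^{O(m^2)}$ |
| stochastic OT, gaussian noise (BH's and MS's simulations) | $2^{2^{\Omega(m)}}$ | $2^{2^{O(m\log\log m)}}$ |

For instance, thirty underlying forms can require more than $10^{80}$ constraints in the gaussian case. We know of no earlier bounds for the last two rows.

Several ingredients come from earlier work. Jäger and Rosenbach (2006) discuss how constraints gang up in stochastic OT. Yellott (1977) singles out Gumbel noise by its insensitivity to the replication of alternatives. Our test case uses ganging up to imitate the floating constraints of Reynolds (1994), and then nests the imitation.

The closest mathematical results are by De, Nadimpalli, O'Donnell, and Servedio (2024) and Nadimpalli (2026). They approximate one gaussian supremum using a number of terms which depends only on the accuracy. Their error is measured on the scale of the expected supremum. It therefore does not control the probability that one maximum exceeds another, which can be decided on much finer scales.

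Section 2 defines cores. Section 3 presents the test case and the lower bounds, and section 4 the upper bounds. Section 5 concludes. The main text states the results and explains the ideas, and the appendices give the full proofs.

## 2 Stochastic OT and cores

A stochastic OT grammar (Boersma 1997) assigns each constraint $C_k$ a *ranking value* $\theta_k$. At each evaluation, independent noise values $\nu_k$ are drawn from a fixed density $f$ with distribution function $F$. The constraints are ranked by $\theta_k+\nu_k$ and select a winner as usual. Candidates which tie on all constraints share the win evenly. The noise is *gaussian* if it is standard normal (other variances only rescale the ranking values). It is *clipped* if it is standard normal conditioned on a fixed interval $[-\Delta,\Delta]$.

The *Gradual Learning Algorithm* (GLA) samples its own winner for each datum. If the two differ, it adds the current *plasticity* to the ranking value of each constraint preferring the datum. It subtracts the same amount for each constraint preferring its own winner.

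A *test case* consists of $m$ underlying forms, finitely many candidates for each, a finite constraint set, and a frequency for each candidate given its form. It is *realizable* if some ranking values predict these frequencies exactly.

(2) A subset of the constraints *suffices within* $\varepsilon$ if some ranking values for that subset predict every frequency with error at most $\varepsilon$. An *$\varepsilon$-core* is such a subset of minimum size.

This formalizes the simplification in MS's section 4.6. The analyst may keep any constraints and refit them in any way.

The baselines in (1) are immediate. In deterministic OT with two candidates, keep for each form the highest constraint which distinguishes them. With Gumbel noise, the odds of the first candidate are the ratio of the sums of $e^{\theta_k}$ over the constraints preferring each candidate. Carathéodory's theorem says that a nonnegative combination of vectors in $\mathbb R^G$ is a nonnegative combination of at most $G$ of them. Hence $2m$ constraints reproduce all $2m$ sums. Forms which share no active constraints attain both bounds.

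The *height* of a nonempty set $A$ of constraints is the random variable $\max_{k\in A}(\theta_k+\nu_k)$. Its *spread* is the distance between the first and third quartiles of its height.

## 3 The nested floating test case

### 3.1 Description of the test case

Fix a depth $d\ge1$. The constraints are divided into $2d+1$ *teams* $A_0,A_1,B_1,\dots,A_d,B_d$, and the members of a team have the same preferences. For each $j=1,\dots,d$ there are three underlying forms with two candidates each, so that $m=3d$. They are described in (3) in the notation of Elementary Ranking Conditions (ERCs). A W marks the team preferring the first candidate and an L the team preferring the second. All other teams are even.

(3)

| form | $A_{j-1}$ | $A_j$ | $B_j$ | frequency of the first candidate |
|---|---|---|---|---|
| $j.1$ | | W | L | 1 |
| $j.2$ | L | W | | 1/2 |
| $j.3$ | L | | W | 1/2 |

The first candidate wins exactly when the W team has a greater height than the L team. Thus $A_j$ must dominate $B_j$, while $A_{j-1}$ must float freely with respect to both.

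No two forms yield the same ERC, so none can be merged. Every constraint is active in a form which displays variation, and so prefers some loser. The peeling which MS apply to Ilokano thus cannot start, before or after deleting constraints.

### 3.2 Why the GLA succeeds

Three single constraints cannot produce the pattern (3), because they all have the same spread. Teams can come arbitrarily close, because the height of a large team is nearly constant.

**Fact 1** *Let the noise be gaussian or clipped, and let $d\ge1$ and $0<\varepsilon\le1/100$.*

*(a) There are team sizes and ranking values, equal within each team, whose predicted frequencies are within $\varepsilon/100$ of those in (3). Let $\mathcal T(d,\varepsilon)$ be the realizable test case with these predicted frequencies.*

*(b) Run the GLA on $\mathcal T(d,\varepsilon)$ from equal ranking values. Assume that the data are independent and identically distributed, that every form has positive probability, and that the plasticities $\eta_t>0$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then the GLA's predicted frequencies converge almost surely to the correct ones.*

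The proof is in appendix A.

### 3.3 Why every small constraint set fails

Consider any grammar which comes close to (3). The height of $A_j$ almost always exceeds that of $B_j$. Yet the two beat $A_{j-1}$ about equally often, so the height of $A_{j-1}$ rarely falls between them.

A height with a gap in the middle of its distribution could achieve this at no cost. But heights have log-concave distribution functions, which have no such gaps. It follows that $A_j$ must have a smaller spread than $A_{j-1}$, by a factor of order $\varepsilon$. After $d$ levels the spread is exponentially small. Finally, $n$ gaussian constraints always have a spread of order at least $1/\sqrt{\ln n}$, which gives the second exponential.

**Fact 2** *For $d\ge1$ and $0<\varepsilon\le1/100$, the size $n$ of an $\varepsilon$-core of $\mathcal T(d,\varepsilon)$ satisfies*

(4) a. $\sqrt{2\ln n}+1.4\ \ge\ 0.29\,(65\varepsilon)^{-d}$ *with gaussian noise;*

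  b. $n\,f(0)\ \ge\ 0.29\,(65\varepsilon)^{-d}$ *with clipped noise.*

The proof is in appendix B. Since $65\varepsilon\le0.65$, these are the lower bounds in (1). For $d=10$ and $\varepsilon=1/100$, the right-hand side exceeds 21.5. In the gaussian case this gives $\ln n>200$, hence $n>10^{80}$.

For $d=1$, (4a) says that three forms can require $\exp(\Omega(1/\varepsilon^2))$ constraints as $\varepsilon\to0$. If the frequencies must be matched exactly, no bound in terms of $m$ exists at all.

### 3.4 Making the constraints distinct

The members of a team have identical columns in (3). Any doubly exponential example must repeat columns, because only $3^m$ columns exist. If repetitions are forbidden, this trivial bound is nearly attained.

**Fact 3** *Let the noise be gaussian. For infinitely many $m$, there is a test case with $m$ forms, two candidates per form, and $3^{m-O(\log m)}$ constraints with pairwise distinct columns, such that the whole constraint set suffices within 1% and no proper subset does.*

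*Proof.* Restrict $\mathcal T(d,1/100)$ to a $1/100$-core, of size $n$, and fix ranking values witnessing that it suffices. Add $\ell=\lceil\log_3n\rceil$ forms on which the $n$ constraints have pairwise distinct columns. Give these forms the frequencies predicted by those ranking values. The whole set suffices, and every proper subset already fails on the original forms. By (4a), $d=O(\log\ell)$ as $d\to\infty$. With $m=3d+\ell$, we get $n>3^{\ell-1}=3^{m-O(\log m)}$. □

## 4 Simplifying an arbitrary test case

Exact cores can be arbitrarily large, so it is not obvious that $\varepsilon$-cores can be bounded independently of the original number of constraints. They can, and the test case of section 3 is close to the worst one.

**Fact 4** *Fix $0<\varepsilon<1$ and a bound on the number of candidates per form. There is a constant $C$, depending only on these (and on $\Delta$ in the clipped case), such that every realizable test case with $m\ge3$ forms has an $\varepsilon$-core of size at most*

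(5) a. $\exp\big((\ln m)^{Cm}\big)$ *with gaussian noise;*

  b. $2^{Cm^2}$ *with clipped noise.*

The proof, in appendices C and D, has two rounds.

### 4.1 First round of simplifications

The frequencies are determined, up to a small error, by the distribution functions of certain heights at $O(m)$ checkpoints on the ranking scale. The logarithms of these values are sums over constraints. Carathéodory's theorem therefore replaces most constraints by a few weighted ones. This is not yet a simplification, because a constraint of weight $w$ stands for a team of about $w$ constraints, and $w$ is unbounded.

### 4.2 Second round of simplifications

A huge team serves to tell apart checkpoints which are extremely close. We pull such checkpoints apart, so that a smaller team can do the same job. The proportions to be preserved form a system of linear inequalities with integer coefficients. A determinant bound on its solutions limits how close the checkpoints need to remain, and hence how large the teams need to be.

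## 5 Conclusions

The small cores found by MS are a property of their two test cases. The structure of stochastic OT does not guarantee them. On the test case of section 3, the GLA succeeds with the full constraint set, while every learner fails with any subset smaller than the bound (4). The example is artificial, and it remains easy to analyze by grouping constraints into teams. What it limits is simplification by deleting constraints.

Two further consequences concern the framework itself. First, constraints which are redundant in deterministic OT can be indispensable in stochastic OT, where they imitate constraint-specific variances. Second, clipping the gaussian is not neutral for the size of cores. It lowers the worst case from doubly exponential to at most $2^{O(m^2)}$.

Two gaps remain: a factor $\log\log m$ in the top exponent for gaussian noise, and a factor $m$ in the exponent for clipped noise. We have not tried to find the largest tolerance for which the lower bounds hold.

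## References

Bagnoli, Mark, and Ted Bergstrom. 2005. Log-concave probability and its applications. *Economic Theory* 26:445–469.

Birnbaum, Z. W. 1942. An inequality for Mill's ratio. *Annals of Mathematical Statistics* 13:245–246.

Boersma, Paul. 1997. How we learn variation, optionality, and probability. *IFA Proceedings* 21:43–58.

Boersma, Paul, and Bruce Hayes. 2001. Empirical tests of the Gradual Learning Algorithm. *Linguistic Inquiry* 32:45–86.

Chernozhukov, Victor, Denis Chetverikov, and Kengo Kato. 2017. Detailed proof of Nazarov's inequality. arXiv:1711.10696.

De, Anindya, Shivam Nadimpalli, Ryan O'Donnell, and Rocco A. Servedio. 2024. Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

Jäger, Gerhard, and Anette Rosenbach. 2006. The winner takes it all – almost: Cumulativity in grammatical variation. *Linguistics* 44:937–971.

Leadbetter, M. R., Georg Lindgren, and Holger Rootzén. 1983. *Extremes and related properties of random sequences and processes*. Springer.

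Magri, Giorgio, and Benjamin Storme. 2020. Calibration of constraint promotion does not help with learning variation in stochastic Optimality Theory. *Linguistic Inquiry* 51:97–123.

Nadimpalli, Shivam. 2026. Optimal sparsification of Gaussian processes. arXiv:2606.19763.

Reynolds, William. 1994. Variation and phonological theory. Doctoral dissertation, University of Pennsylvania.

Robbins, Herbert, and David Siegmund. 1971. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing methods in statistics*, 233–257. Academic Press.

Schrijver, Alexander. 1986. *Theory of linear and integer programming*. Wiley.

Yellott, John I. 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15:109–144.

---

# Appendices

Both noise densities are log-concave, hence so are $F$ and $1-F$ (Bagnoli and Bergstrom 2005). The height of a set $A$ has distribution function $F_A(x)=\prod_{k\in A}F(x-\theta_k)$. This function is continuous and log-concave. It is strictly increasing wherever it lies strictly between 0 and 1, so its quantiles are unique.

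## A Fact 1

**A.1** We start with part (a). The maximum of $k$ noise values, minus its median, tends to zero in probability as $k\to\infty$. For clipped noise, both tend to $\Delta$. For gaussian noise, the centered maximum multiplied by $\sqrt{2\ln k}$ converges in distribution (Leadbetter, Lindgren, and Rootzén 1983, theorem 1.5.3).

Let $\gamma=\varepsilon/100$ and let $A_0$ be a single constraint. Given $A_{j-1}$, let $\mu$ be the median of its height. Choose $r>0$ so that this height is within $2r$ of $\mu$ with probability at most $\gamma/2$. Choose $k$ so that the maximum of $k$ noise values is within $r$ of its median with probability at least $1-\gamma/2$. Give $A_j$ and $B_j$ each $k$ equally ranked members, with median heights $\mu+r$ and $\mu-r$.

With probability at least $1-\gamma$, the height of $A_j$ is above $\mu$ and that of $B_j$ is below it. This handles form $j.1$.

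Next, with probability at least $1-\gamma$, the height of $A_j$ is within $2r$ of $\mu$ and that of $A_{j-1}$ is not. In that event, $A_j$ beats $A_{j-1}$ exactly when the height of the latter is below its median. This handles form $j.2$, and the same argument handles $j.3$. □

**A.2** Part (b) is a standard stochastic approximation argument. Members of a team receive identical updates, so the learner's state is a vector $\xi_t$ with one coordinate per team. For form $i$, let $a_i$ have entry $1$ at its W team, $-1$ at its L team, and $0$ elsewhere. Every update is $\pm\eta_ta_i$, so the sum of the coordinates is conserved. Shift the target vector $\xi^*$ so that it has this same sum.

The first candidate of form $i$ has probability $P_i(a_i\cdot\xi)$, where $P_i$ is the distribution function of a difference of two independent maxima. Thus $P_i$ is continuous, nondecreasing, and strictly increasing wherever it lies strictly between 0 and 1. Let $\pi_i>0$ be the probability of form $i$, and put

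$$\Gamma(\xi)=\sum_i\pi_i\,\big(P_i(a_i\cdot\xi)-P_i(a_i\cdot\xi^*)\big)\;a_i\cdot(\xi-\xi^*).$$

Every summand is nonnegative. The mean update on form $i$ is $\eta_t\big(P_i(a_i\cdot\xi^*)-P_i(a_i\cdot\xi_t)\big)a_i$. Hence $V_t=\|\xi_t-\xi^*\|^2$ satisfies

(6) $\mathbb E[V_{t+1}\mid\text{past}]\le V_t-2\eta_t\Gamma(\xi_t)+2\eta_t^2.$

By the theorem of Robbins and Siegmund (1971), (6) and $\sum\eta_t^2<\infty$ imply that almost surely $V_t$ converges and $\sum\eta_t\Gamma(\xi_t)<\infty$. Since $\sum\eta_t=\infty$, the bounded sequence $\xi_t$ has a limit point $\xi$ with $\Gamma(\xi)=0$.

For the forms $j.2$ and $j.3$, whose frequencies are near $1/2$, this forces $a_i\cdot\xi=a_i\cdot\xi^*$. These forms connect all the teams and the coordinate sums agree, so $\xi=\xi^*$. Hence $V_t\to0$. □

## B Fact 2

**B.1** The first lemma bounds spreads from above.

**Lemma 1** *Every nonempty set of constraints has spread at most $1.72$, whatever its ranking values.*

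*Proof.* Let $u_0$ and $u_0+r$ be the $0.25$ and $0.85$ quantiles of the noise. For gaussian noise $r<1.72$, and clipping moves both quantiles towards zero. By log-concavity of $1-F$, we have $1-F(u+r)\le(1-F(u))/5$ for all $u\ge u_0$. Bernoulli's inequality then gives $F(u+r)\ge F(u)^{1/5}$.

Let $x$ be the first quartile of the height of $A$. Each factor $F(x-\theta_k)$ is at least $1/4$, so $x-\theta_k\ge u_0$. Therefore $F_A(x+r)\ge(1/4)^{1/5}>3/4$. □

**B.2** The second lemma bounds densities from above, and thus spreads from below. Its gaussian half is a version of Nazarov's inequality for independent variables (see Chernozhukov, Chetverikov, and Kato 2017).

**Lemma 2** *The height of a set of at most $n$ constraints has density at most $\Lambda(n)$, where $\Lambda(n)=\sqrt{2\ln n}+1.4$ for gaussian noise and $\Lambda(n)=nf(0)$ for clipped noise.*

*Proof.* With $u_k=x-\theta_k$, the density at $x$ is $\sum_kf(u_k)\prod_{l\ne k}F(u_l)$. This is at most $nf(0)$.

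In the gaussian case, put $a=\sqrt{2\ln n}$. The terms with $u_k>a$ total at most $nf(a)<0.4$. The ratio $f/(1-F)$ is increasing, and its value at $a$ is at most $(a+\sqrt{a^2+4})/2\le a+1$ (Birnbaum 1942). So the other terms total at most $(a+1)\sum_k(1-F(u_k))\prod_{l\ne k}F(u_l)$. This last sum is the probability that exactly one constraint exceeds $x$, and is thus at most 1. □

**B.3** The third lemma shows that each level of (3) contracts the spread.

**Lemma 3** *Let $X,Y,Z$ be the heights of three disjoint nonempty sets of constraints, and let $0<\alpha\le0.0101$. Suppose that*

(7) $\Pr(X>Y)\ge1-\alpha,\qquad\Pr(X>Z)\le\tfrac12+\alpha,\qquad\Pr(Y>Z)\ge\tfrac12-\alpha.$

*Then the spread of $X$ is at most $64.3\,\alpha$ times the spread of $Z$.*

*Proof.* Let $x_0<x_1<x_3$ be the quantiles of $X$ at $2\alpha$, $1/4$, and $3/4$. Let $z_1<z_3$ be the first and third quartiles of $Z$.

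*Step 1: $Z$ rarely falls in $[x_0,x_3]$.* By (7), $\Pr(Z<Y<X)\ge\frac12-2\alpha$. This event is disjoint from $Y<Z<X$, and both imply $Z<X$. Hence

(8) $\Pr(Y<Z<X)\le3\alpha.$

By independence, for every $x$,

(9) $F_X(x)\,(1-F_Y(x))=\Pr(X\le x<Y)\le\alpha.$

Take $x\in[x_0,x_3]$ and put $p=F_X(x)\in[2\alpha,3/4]$. By (9), $\Pr(Y<x<X)\ge(1-\alpha/p)(1-p)$. The right-hand side is concave in $p$, with endpoint values $\frac12-\alpha$ and $\frac14-\frac\alpha3$. It is therefore at least $0.2466$. Integrating over the value of $Z$ and using (8) gives

(10) $F_Z(x_3)-F_Z(x_0)\le3\alpha/0.2466\le12.2\,\alpha.$

*Step 2: $[x_0,x_3]$ lies between the quartiles of $Z$.* Put $q=F_Z(x_0)$. We have $q(1-2\alpha)=\Pr(Z\le x_0<X)\le\frac12+\alpha$, so $q\le0.521$.

By (9), $\Pr(Y>x_1)\le4\alpha$. Hence $F_Z(x_1)\ge\Pr(Z<Y)-4\alpha\ge\frac12-5\alpha$. By (10), $q\ge\frac12-17.2\,\alpha\ge0.32$. Also by (10), $F_Z(x_3)\le0.521+12.2\,\alpha<3/4$. Thus $z_1<x_0<x_3<z_3$.

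*Step 3: the interval is short.* Concavity of $\ln F_Z$ gives the second inequality in (11). The third follows from (10) and $\ln(1+y)\le y$.

(11) $\displaystyle\frac{x_3-x_1}{z_3-z_1}\le\frac{x_3-x_0}{z_3-x_0}\le\frac{\ln\big(F_Z(x_3)/q\big)}{\ln\big(0.75/q\big)}\le\frac{12.2\,\alpha}{q\ln(0.75/q)}.$

The last denominator is concave in $q$ and exceeds $0.1898$ at both ends of $[0.32,0.521]$. Finally, $12.2/0.1898<64.3$. □

**B.4** *Proof of fact 2.* Take an $\varepsilon$-core of size $n$, with ranking values witnessing that it suffices. These values need not be equal within teams. The predicted frequencies are within $\alpha=1.01\,\varepsilon$ of those in (3).

Every team retains a member. Indeed, if $A_j$ were empty for some $j\ge1$, the first candidate of form $j.1$ would have probability at most $1/2$. Given this, an empty $A_0$ would make form $1.2$ categorical. And then an empty $B_j$ would make form $j.3$ categorical.

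Lemma 3 thus applies to the retained members of $A_j$, $B_j$, and $A_{j-1}$, with $64.3\,\alpha\le65\,\varepsilon$. By induction and lemma 1, the spread of $A_d$ is at most $1.72\,(65\varepsilon)^d$. By lemma 2, it is at least $1/(2\Lambda(n))$. Hence $\Lambda(n)\ge0.29\,(65\varepsilon)^{-d}$. □

## C Two lemmas for fact 4

Fix ranking values $\theta_k$ which realize the test case. Constants in $O(\cdot)$ depend only on $\varepsilon$, the bound on the number of candidates, and $\Delta$.

**C.1** For each form, group into one *class* the constraints which order its candidates in the same way. Each form has at most $b$ classes, where $b$ is a constant. The outcome depends only on the order of the heights of these classes: once the top member of a class has applied, the other members eliminate no candidate.

Two constraints have the same *type* if they share a class for every form. There are at most $b^m$ types, and every class is a union of types.

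Put $K=\lceil2b^2/\varepsilon\rceil$ and $\delta=1/\lceil16b^2K/\varepsilon\rceil$. The *checkpoints* of a form are the quantiles at $1/K,\dots,(K-1)/K$ of the heights of its classes. There are $T\le mbK$ checkpoints in all. A *test* is a pair $(S,t)$ of a class and a checkpoint of the same form. There are at most $mb^2K$ tests.

**Lemma 4** *Consider a new grammar on a subset of the constraints which meets every type. Let $F'_S$ be the distribution function of the new height of class $S$. Suppose that a nondecreasing map $t\mapsto t'$ on the checkpoints satisfies*

(12) $|F'_S(t')-F_S(t)|\le8\delta$ *for every test $(S,t)$.*

*Then the new grammar predicts all frequencies within $\varepsilon$.*

*Proof.* Fix a form. Its checkpoints cut the line into at most $bK$ cells, and their images cut it into corresponding, possibly empty, cells. For each class, the old and new distributions of the cell containing its height are at total variation distance at most $8\delta bK$.

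The heights of different classes are independent. So the two grammars can be coupled to put every class in corresponding cells, except with probability $8\delta b^2K\le\varepsilon/2$.

Each old height falls in any given cell with probability at most $1/K$. So some two old heights share a cell with probability at most $b^2/K\le\varepsilon/2$. Outside these two events, the grammars order the classes identically. □

**C.2** The next lemma pulls the checkpoints apart. In the applications, $c_g$ is the location of a team and $s_g$ is its width.

**Lemma 5** *Consider $T\ge1$ checkpoints, finitely many pairs $(c_g,s_g)$ with $s_g>0$, positive integers $Q$ and $U$, and $\rho>0$. Put $D=\big(18(QU)^4\big)^{T+1}$. There are new values $t',c'_g,s'_g$, each within $\rho$ of the old one, such that:*

*(a) the map $t\mapsto t'$ is nondecreasing;*

*(b) $s'_g\ge s_g+\rho/D$ for every $g$;*

*(c) for all $t$ and $g$, and every integer $z$ with $|z|\le QU$: if $u=(t-c_g)/s_g$ is at most $z/Q$, then so is $u'=(t'-c'_g)/s'_g$, and likewise for "at least".*

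*Proof.* Regard all the $t,c_g,s_g$ as unknowns, and let $v$ be the vector of their given values. Consider the inequalities

$$t\le\tilde t,\qquad Q(t-c_g)\le zs_g,\qquad Q(t-c_g)\ge zs_g\qquad(|z|\le QU),$$

where $t,\tilde t$ range over checkpoints and $z$ over integers. Those which $v$ satisfies define a convex cone. Add the inequalities $s_g\ge1$. A large multiple of $v$ satisfies the resulting system. We claim that the system has a solution $v^\circ$ whose coordinates are at most $D$ in absolute value. Then $v+(\rho/D)v^\circ$ lies in the cone and proves the lemma.

We use a standard fact: a feasible system of linear inequalities has a solution obtained by solving a nonsingular square subsystem with equality and setting the other unknowns to zero (Schrijver 1986, chapters 8 and 10).

Put $R=QU$. For each $g$, eliminate $c_g$ and then $s_g$ by Fourier–Motzkin elimination. No inequality involves two different $g$, so these eliminations do not interact. Each elimination combines inequalities in pairs. The bound on the integer entries thus grows from $R$ to $2R^2$ and then to $8R^4$.

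Each resulting inequality involves at most four checkpoints and a constant term, so its row has Euclidean norm at most $18R^4$. By Cramer's rule and Hadamard's inequality, the projected system has a solution bounded by $(18R^4)^T$.

Fix that solution. Each pair $(c_g,s_g)$ must then satisfy a feasible system in two unknowns, with integer coefficients bounded by $R$ and right-hand sides bounded by $R(18R^4)^T$. By Cramer's rule again, it has a solution bounded by $2R^2(18R^4)^T\le D$. □

## D Fact 4

Put $h=-\ln F$, a nonincreasing function. Then $F_S(t)=\exp\big(-\sum_{k\in S}h(t-\theta_k)\big)$. We call the summands *contributions* to the test $(S,t)$. We use three elementary estimates:

- Changing $H\ge0$ by at most $x$ changes $e^{-H}$ by at most $x$.
- Multiplying $H$ by a factor in $[e^{-x},e^x]$ also changes $e^{-H}$ by at most $x$.
- A product of numbers in $[0,1]$ changes by at most the sum of the changes of its factors.

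### D.1 Gaussian noise

*Parameters.* Put $G=mb^2K+1$, $U=\lceil\ln(G/\delta)\rceil+1$, and $\kappa=\delta/U$. Thus $G=O(m)$ and $U=O(\ln m)$. Define

$$\psi_\lambda(u)=h(\lambda+u/\lambda)/h(\lambda),$$

which is decreasing in $u$.

The usual gaussian tail estimate gives $\ln h(x)=-x^2/2-\ln(x\sqrt{2\pi})+O(x^{-2})$ for $x\ge1$. For $\lambda\ge2U$ and $|u|\le U$, it follows that

$$\ln\psi_\lambda(u)=-u+O(U^2/\lambda^2),\qquad \ln\frac{h(\lambda)}{h((1-\kappa)\lambda)}\le-\frac{\kappa\lambda^2}2+O(1).$$

We can therefore choose $\lambda_0$, a large constant multiple of $m$, such that for all $\lambda\ge\lambda_0/4$:

(13) a. $|\ln\psi_\lambda(u)+u|\le\delta$ whenever $|u|\le U$;

  b. $h(\lambda)\le\delta/2$;

  c. $h(\lambda)/h((1-\kappa)\lambda)\le1/(Gb^m)$.

Put $M=\lceil G/h(\lambda_0)+G/\delta\rceil=\exp(O(m^2))$.

*First round.* If a type has at most $2M$ constraints, keep them all. Otherwise keep the $M$ with the largest ranking values and call the others *spare*. Kept constraints retain their ranking values. If type $\tau$ has spare constraints, their number $n_\tau$ exceeds $M$.

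Associate with each spare constraint $k$ the vector of its contributions to all tests (zero when $k\notin S$), followed by the coordinate $1/n_{\tau(k)}$. By Carathéodory's theorem, the sum of these vectors is a combination of at most $G$ of them, with positive weights $w_g$. The weighted constraints reproduce every $F_S(t)$ exactly. The last coordinate gives

(14) $w_g\le b^m\,n_{\tau(g)}.$

We will replace each $g$ by $N_g\le n_{\tau(g)}/G$ equally ranked spare constraints of its type. These sets can be chosen disjoint, because there are at most $G$ of them. All other spare constraints are deleted.

Call $g$ *light* if $w_g\le1/h(\lambda_0)$, and *heavy* otherwise. For light $g$, use $N_g=\lfloor w_g\rfloor\le M/G$ constraints with ranking value $\theta_g$. Each of the $M$ kept constraints of the same type contributes at least $h(t-\theta_g)$. So the rounding lowers the total contribution $H$ to a test by at most $GH/M\le\delta H$. It changes $e^{-H}$ by at most $\delta He^{-H/2}\le\delta$.

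Call the kept constraints and the replacements of the light $g$ *fixed*. There are at most $3Mb^m$ of them. Let $E_S(t)$ be the product of $F(t-\theta_k)$ over the fixed constraints in $S$. By lemma 2, $E_S$ is Lipschitz with constant $L=\Lambda(3Mb^m)=O(m)$. Put $\rho=\min(\delta/L,1/\lambda_0)$. Moving $t$ by at most $\rho$ changes $E_S(t)$ by at most $\delta$.

*Second round.* For heavy $g$, define $\lambda_g>\lambda_0$ by $w_gh(\lambda_g)=1$. Put $c_g=\theta_g+\lambda_g$ and $s_g=1/\lambda_g$. The weighted contribution of $g$ at $t$ is exactly $\psi_{\lambda_g}(u)$, where $u=(t-c_g)/s_g$.

Apply lemma 5 to the heavy $g$, with $Q=1/\delta$ and with the above $U$ and $\rho$. Put $\lambda'_g=(1-\kappa)/s'_g$. Since $s_g+\rho/D\le s'_g\le2/\lambda_0$, we have

(15) $\lambda_0/4\le\lambda'_g\le\min\big((1-\kappa)\lambda_g,\ D/\rho\big).$

Replace $g$ by $N_g=\lfloor1/h(\lambda'_g)\rfloor$ constraints with ranking value $c'_g-\lambda'_g$. Enough are available, because (15), (13c), and (14) give

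$$N_g\le\frac{w_g\,h(\lambda_g)}{h((1-\kappa)\lambda_g)}\le\frac{n_{\tau(g)}}G.$$

Their total contribution at $t'$ is $N_gh(\lambda'_g)\,\psi_{\lambda'_g}\big((1-\kappa)u'\big)$. By (13b), $N_gh(\lambda'_g)\in[e^{-\delta},1]$.

*The error.* Fix a test $(S,t)$ and a heavy $g\in S$. By lemma 5(c), (13a), and the monotonicity of $\psi$, there are three cases.

- If $|u|\le U$, then $|u'|\le U$ and $|u'-u|\le\delta$, so $|(1-\kappa)u'-u|\le2\delta$. The old and new contributions agree within a factor $e^{5\delta}$.
- If $u>U$, then $u'\ge U$. Both contributions are at most $e^{-U+2\delta}\le\delta/G$.
- If $u<-U$, then $u'\le-U$. Both contributions are at least $e^{U-3\delta}\ge1/\delta$.

Let $J$ and $J'$ be the old and new totals over the heavy $g\in S$. If the third case occurs for some $g$, both $e^{-J}$ and $e^{-J'}$ are at most $\delta$. Otherwise they differ by at most $5\delta+\delta$. Adding $\delta$ for the rounding of the light $g$ and $\delta$ for the change in $E_S$ yields (12). By lemma 4, the new constraint set suffices within $\varepsilon$.

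*The size.* By (15), we have used at most $3Mb^m+G/h(D/\rho)$ constraints. Here $QU=O(\ln m)$, $T=O(m)$, and $1/\rho=O(m)$, so $D/\rho=(\ln m)^{O(m)}$. Since $1/h(x)=\exp(O(x^2))$ for $x\ge1$, (5a) follows. □

### D.2 Clipped noise

*Parameters.* Write $y_+=\max(y,0)$, and let $a=f(\Delta)>0$ be the density at the edge. There is a constant $y_0>0$ such that $h(\Delta-y)$ is within a factor $e^\delta$ of $ay_+$ for all $y\le y_0$. This time put

$$G=b^m(T+1),\qquad y_1=\tfrac13\min\Big(y_0,\frac{\delta}{aG}\Big),\qquad M=\Big\lceil\frac{\ln(1/\delta)}{h(\Delta-y_1)}\Big\rceil,\qquad \rho=\min\Big(y_1,\frac{\delta}{\Lambda(Mb^m)}\Big).$$

The quantities $G$, $M$, and $1/\rho$ are all $2^{O(m)}$.

*First round.* In each type, fix the $M$ constraints with the largest ranking values (all of them if there are fewer), and call the others spare. Define $E_S$ as before. By lemma 2, moving $t$ by at most $\rho$ changes $E_S(t)$ by at most $\delta$.

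Put $c_k=\theta_k+\Delta$. Apply Carathéodory's theorem within each type $\tau$. It gives positive weights $w_g$ on at most $T+1$ spare constraints which sum to the number $n_\tau$ of spare constraints, and which reproduce their sum $\sum_k(c_k-t)_+$ at every checkpoint. There are at most $G$ weighted constraints in all. Put $s_g=1/(aw_g)$.

*Second round.* Apply lemma 5 with $Q=G/\delta$ and $U=1/\delta$. Replace $g$ by $N_g=\lfloor1/(as'_g)\rfloor$ spare constraints of its type, with ranking value $c'_g-\Delta$. Enough are available, because $N_g\le w_g$. Delete the other spare constraints.

*The error.* Fix a test $(S,t)$. Suppose first that some spare $k\in S$ has $c_k-t>y_1$. The $M$ fixed constraints of its type then force $E_S(t)\le\delta$. Both $F_S(t)$ and $F'_S(t')$ lie in $[0,2\delta]$, so (12) holds.

Otherwise, $c_k-t\le y_1$ for all spare $k\in S$, and hence $c'_g-t'\le3y_1\le y_0$ for all $g\in S$. With $u_g$ and $u'_g$ as in lemma 5(c), put

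$$J=\sum_{g\in S}(-u_g)_+,\qquad J'=\sum_{g\in S}(-u'_g)_+ .$$

The old spare contributions total $J$, up to a factor $e^\delta$. The new ones total $\sum_{g\in S}aN_g(c'_g-t')_+$, up to the same factor. This last sum is within $3aGy_1\le\delta$ of $J'$.

If some $u_g<-U$, then $J,J'\ge1/\delta$. If not, lemma 5(c) gives $|J-J'|\le G/Q=\delta$. In both cases $|e^{-J}-e^{-J'}|\le\delta$. Together with the change in $E_S$, the errors total at most $5\delta$. So (12) holds and lemma 4 applies.

*The size.* We have used at most $Mb^m+GD/(a\rho)$ constraints. Since $QU=2^{O(m)}$ and $T=O(m)$, we have $D=2^{O(m^2)}$, and (5b) follows. □
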